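# Conic Distributionally Robust Chance-Constrained Optimization Cannot Avoid the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum mean discrepancy (MMD) ambiguity sets were proposed for distributionally robust chance-constrained programs (DRCCP) because one small conic reformulation handles every constraint function and the radius is dimension-free. We show that no calibrated ambiguity set with such a reformulation can also be accurate at a dimension-free rate. Consider any set, built from $N$ samples in $\mathbb R^d$, that covers the true distribution or is calibrated by the bootstrap. To overestimate the Value-at-Risk of a typical *linear* constraint by at most $N^{-a}$, it needs a semidefinite description of size $N^{\Omega(a^2d)-1}$. For linear and second-order cone descriptions, the optimal size is $N^{a(d-1)}$ up to a factor $N^{1+o(1)}$. The bounds are unconditional and allow arbitrary auxiliary variables and data-dependent coefficients. We also construct a semidefinite ambiguity set of size $O(N^{5/4})$ whose conditional Value-at-Risk error is $N^{-\Omega(\log d/d)}$. In large dimension, this improves on Wasserstein balls and on MMD balls with any kernel.

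## 1 Introduction

A chance constraint requires $f(x,\xi)\le0$ to hold with probability $1-\alpha$ under an unknown distribution $P_0$. Its distributionally robust version imposes this for every distribution in an ambiguity set. The classical justification is coverage: when the set contains $P_0$, every robustly feasible decision is feasible, whatever $f$ is. Wasserstein balls need a radius of order $N^{-1/d}$ for this purpose [9, 16].

Nemmour, Kremer, Schölkopf and Zhu [17] replace them by MMD balls, building on [23]. The radius is then $O(N^{-1/2})$ and can be chosen by the bootstrap. Moreover, $f$ enters their second-order cone (SOC) program only through its values at finitely many points, so no reformulation specific to $f$ is needed. They leave optimality guarantees open. The available dimension-free guarantees of that kind assume that the loss lies in the reproducing kernel Hilbert space [6, 22].

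A small radius is useful only if it leads to a small overestimate of risk. We therefore ask whether *any* ambiguity set, based on kernels or not, is at once calibrated, described by a small conic program, and accurate at a dimension-free rate. The answer is no, already for linear constraints.

| Description | Best CVaR error at size $N^b$ | Least size for VaR error $N^{-a}$ |
|---|---|---|
| Linear or SOC (includes MMD and Wasserstein) | $N^{-\Theta(1/d)}$ | between $N^{a(d-1)-1}$ and $N^{a(d-1)}$ |
| Semidefinite | between $N^{-O(1/\sqrt d)}$ and $N^{-\Omega(\log d/d)}$ | $N^{\Theta(d)}$ |

*Table 1: Results for sets with coverage, on the near-Gaussian instances of Section 2.2. Here $a<1/2$ and $b\ge3$ are fixed, $d$ is large, and factors $N^{o(1)}$ are omitted.*

**Contributions and results overview:**

1. We show that a conic reformulation which treats all constraint functions defines an ambiguity set of essentially the same size (Proposition 2.1). Our lower bounds thus apply to all such reformulations.
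2. We prove a finite-sample lower bound on the conservatism of every calibrated semidefinite ambiguity set (Theorem 4.3). No polynomial size gives a dimension-free polynomial rate. With polynomially many samples, inverse-polynomial accuracy can require size $d^{\Omega(d)}$.
3. For SOC sets, the same theorem gives a stronger bound, which a linear program nearly attains (Proposition 5.1).
4. We construct a small semidefinite ambiguity set that beats the SOC lower bound (Theorem 5.2).

## 2 Conic DRCCP

Throughout, $d\ge3$ and $\alpha\in(0,1/2)$. Constants $c,C>0$ depend only on $\alpha$ and may change from line to line. We write $|\cdot|$ for Euclidean and Frobenius norms, and $\Delta(\Xi)$ for the distributions on a finite set $\Xi$. All rules are assumed measurable.

### 2.1 Conic descriptions

Consider a set of the form
$$\{q:\ \exists u,\ (q,u)\in\mathcal A,\ L(q,u)\in\mathcal C\},\tag{1}$$
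where $\mathcal A$ is an affine subspace and $L$ is an affine map. We call $L(q,u)$ the *slack*.

The set has *semidefinite size* at most $M$ if $\mathcal C$ is the cone of positive semidefinite $M\times M$ matrices. It has *SOC size* at most $M$ if $\mathcal C$ is a product of Lorentz cones $\{(s,y):|y|\le s\}$ of total dimension $M$. A linear inequality is a Lorentz cone of dimension one, and SOC size bounds semidefinite size from above. We always take $M\ge2$.

Within $\Delta(\Xi)$, an MMD ball has SOC size $O(|\Xi|)$ for any kernel, including a learned one. A Wasserstein ball around the empirical distribution $\hat P_N$ has SOC size $O(N|\Xi|)$.

### 2.2 Chance constraints with calibrated ambiguity sets

For a unit vector $v$, the Value-at-Risk and conditional Value-at-Risk of $v^\top\xi$ are
$$\mathrm{VaR}^Q(v)=\inf\{t:Q[v^\top\xi\le t]\ge1-\alpha\},\qquad \mathrm{CVaR}^Q(v)=\min_t\big\{t+\alpha^{-1}\mathbb E_Q[v^\top\xi-t]_+\big\}.$$
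We let $\varrho$ denote either one, and also apply it to laws on $\mathbb R$. The *overestimate* of an ambiguity set $\mathcal P$ is
$$\sup_{Q\in\mathcal P}\varrho^Q(v)-\varrho^{P_0}(v).$$

This quantity determines the loss in a basic DRCCP. Suppose we maximize a position $x\ge0$ under the chance constraint, or the CVaR constraint, for $f(x,\xi)=x\,v^\top\xi-1$. When the risks are positive, the true and robust optima are
$$x^\star=1/\varrho^{P_0}(v),\qquad \hat x=1/\sup\nolimits_{Q\in\mathcal P}\varrho^Q(v).\tag{2}$$

We consider both kinds of calibration used in [17]. Probabilities include any internal randomness of the rule.

**(C) Coverage.** The rule receives a set $\Xi\subset\mathbb R^d$ of $4N$ points and $N$ independent samples from an unknown $P_0\in\Delta(\Xi)$. It returns $\mathcal P\subset\Delta(\Xi)$. For every $(\Xi,P_0)$, we require $P_0\in\mathcal P$ with probability at least $1-\delta$.

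**(B) Bootstrap.** The rule receives the sample and returns a set $\mathcal P$ of distributions supported on it. The empirical distribution of a fresh bootstrap resample must lie in $\mathcal P$ with probability at least $1-\delta$.

Revealing $\Xi$ in (C) only helps the rule. A confidence set on all of $\mathbb R^d$ gives such a rule by intersection with $\Delta(\Xi)$.

An instance $(\Xi,P_0)$ is *regular* if $\Xi$ lies in the centered ball of radius $C_0\sqrt{d+\log N}$, and $P_0$ differs from $\mathcal N(0,I_d)$ by at most $C_0\sqrt{d/N}$ on every halfspace. Here $C_0$ is a large absolute constant.

### 2.3 Reformulations that treat all constraint functions

The sampled program of [17] has the following form. A conic set $\mathcal Z\subset\mathbb R^\Xi\times\mathbb R$ lists the pairs $(y,s)$ for which the bound $\mathbb Ey\le s$ is certified. A decision satisfies the CVaR reformulation if $([f(x,\cdot)+t]_+,t\alpha)\in\mathcal Z$ for some $t$. For the exact chance constraint, one uses $(\mathbb 1(f(x,\cdot)>0),\alpha)$.

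An accepted decision satisfies the corresponding constraint under every member of
$$\mathcal P(\mathcal Z)=\{Q\in\Delta(\Xi):\mathbb E_Qy\le s\ \text{ for all }(y,s)\in\mathcal Z\}.$$
All the certified bounds are true exactly when $P_0\in\mathcal P(\mathcal Z)$.

**Proposition 2.1.** *If $\mathcal Z\neq\emptyset$ has semidefinite or SOC size at most $M$, then $\mathcal P(\mathcal Z)$ has size at most $M+|\Xi|+1$ of the same kind.*

*Proof.* Replace $\mathcal C$ by its smallest face containing all feasible slacks, and constrain the slack to the span of that face. The face is a cone of the same kind, and the system is now strictly feasible.

Parametrize the affine space by a vector $w$. The slack is $L_0+L_1w$, and $\mathbb E_Qy-s=\ell_0(Q)+\ell_1(Q)^\top w$ with $\ell_0,\ell_1$ affine. By conic duality, the supremum of this expression is nonpositive if and only if some $Y\in\mathcal C$ satisfies $L_1^\top Y=-\ell_1(Q)$ and $\ell_0(Q)+\langle L_0,Y\rangle\le0$. Adding $Q\in\Delta(\Xi)$ gives the description. ∎

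## 3 Distributions that a small ambiguity set cannot exclude

Let $b\mapsto Q_b$ be an affine map on $\mathbb R^n$, with $n\ge2$. In this section, $\mathcal P$ has size at most $M$ and **contains $Q_z$ for at least half of the points $z\in\{\pm1\}^n$**. We show that it then nearly contains $Q_{p\beta}$, for suitable random vectors $\beta$ and small $p>0$.

For a function $F$ on the cube, $\|F\|_q$ is the $L^q$ norm of $|F(z)|$ under the uniform distribution. We identify $F$ with its multilinear expansion $\sum_A\hat F(A)z^A$. The noise operator $T_p$ multiplies $\hat F(A)$ by $p^{|A|}$, and $F^{\le D}$ is the part of degree at most $D$.

### 3.1 Choosing slacks

Let $G=\{z:Q_z\in\mathcal P\}$, let $\bar z$ be the point of $\operatorname{conv}G$ nearest to $z$, and put $e(z)=\bar z-z$. Talagrand's inequality [20] gives $\mathbb E\exp(|e(z)|^2/16)\le1/\Pr[G]\le2$, so $\|e\|_2\le4$.

By convexity, $Q_{\bar z}\in\mathcal P$. Choose a feasible slack $S(z)\in\mathcal C$ for it. Since (1) is affine apart from the cone, we have the following principle.

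> $(\ast)$ If $(b,Y)$ is an affine combination of the pairs $(\bar z,S(z))$ and $Y\in\mathcal C$, then $Q_b\in\mathcal P$.

Among the points $S(z)$, choose a simplex of maximal volume in their affine hull. It has at most $M^2$ vertices, and every $S(z)$ has barycentric coordinates in $[-1,1]$. Let $(b^\circ,S^\circ)$ be the average of the corresponding pairs. In the order defined by $\mathcal C$,
$$S(z)\preceq M^2S^\circ\quad\text{for all }z,\qquad b^\circ\in[-1,1]^n.\tag{3}$$

### 3.2 Second-order cones

For Lorentz cones, it suffices to replace the slack by its linear regression on $z$.

**Lemma 3.1.** *Let $\mathcal P$ have SOC size at most $M$, and let $\tau\ge1$. Suppose a random vector $\beta\in\mathbb R^n$ satisfies*
$$\Pr\big[|B\beta|>\tau|B|\big]\le\frac1{100(M+1)}\quad\text{for every matrix $B$ with $n$ columns}.\tag{4}$$
*Let $0<p\le c/(\tau\sqrt{\log(nM)})$. With probability at least $0.99$, some $b$ satisfies $Q_b\in\mathcal P$ and $|b-p\beta|\le C$.*

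*Proof.* Put $(\tilde z,\tilde S)=(1-\frac1n)(\bar z,S)+\frac1n(b^\circ,S^\circ)$. Then $\tilde e=\tilde z-z$ has $\|\tilde e\|_2\le6$, and (3) gives $\tilde S(z)\preceq nM^2\,\mathbb E\tilde S$.

Consider one Lorentz factor $\tilde S_j$. If its mean is zero, it vanishes identically and can be ignored. If its mean is a nonzero boundary point, all its values lie on one ray, which we treat as a one-dimensional cone. Automorphisms of a Lorentz cone act transitively on its interior, so we may assume $\mathbb E\tilde S_j=(1,0)$. The first coordinate $s$ then satisfies
$$\mathbb Es=1,\qquad 0\le s\le nM^2,\qquad |\tilde S_j|\le\sqrt2\,s.$$

Let $B_j=\mathbb E[\tilde S_jz^\top]$ and $q=\log(nM^2)$. For a matrix $F$ with $|F|=1$, the Hölder and Khintchine inequalities give
$$\langle F,B_j\rangle\le\sqrt2\,\|s\|_{q/(q-1)}\|Fz\|_q\le\sqrt2\,(nM^2)^{1/q}\sqrt q.$$
Hence $|B_j|\le C\sqrt{\log(nM)}$. Also $B_0=\mathbb E[\tilde ez^\top]$ has $|B_0|\le6$ by Bessel's inequality.

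Evaluate $(\tilde z,\tilde S)^{\le1}$ at $p\beta$. This gives an affine combination $(b,Y)$ with
$$b=p\beta+\mathbb E\tilde e+pB_0\beta,\qquad Y_j=(1,0)+pB_j\beta.$$
With probability at least $0.99$, we have $|B_j\beta|\le\tau|B_j|$ for all $j\ge0$. On this event, $p|B_j\beta|\le1/\sqrt2$ for all $j\ge0$. Thus $Y\in\mathcal C$ and $|b-p\beta|\le7$, and $(\ast)$ applies. ∎

### 3.3 Semidefinite cones

For matrices we use polynomials of higher degree. The next lemma is a variant of results of Kothari and Lin [11] and Pelleriti and Pokutta [18]. Its variance recursion is taken from [11, Section 1.2], and the biased Fourier expansion is also used in that paper.

**Lemma 3.2.** *Let $S$ map the cube to symmetric $M\times M$ matrices with $0\preceq S\preceq I$. Let $k,D\ge1$ be integers and $0<p\le2^{-k/D}/(4\sqrt k)$. Then $T_pS=U+V$, where $U$ has degree at most $2D$, $U\succeq0$ on the cube, and $\|V\|_2\le6M2^{-k}$.*

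*Proof.* Put $\sigma=\exp(-1/k)$, $S_0=S$, and
$$W_j=T_\sigma(S_j^{1/2}),\qquad S_{j+1}=T_\sigma S_j-W_j^2.$$
A random symmetric matrix with $0\preceq X\preceq2tI$ satisfies $0\preceq\mathbb EX^2-(\mathbb EX)^2\preceq\mathbb E(X-tI)^2\preceq t^2I$. By induction, $0\preceq S_j\preceq4^{-j}I$. Unrolling the recursion gives
$$T_pS=\sum_{j<k}T_{q_j}(W_j^2)+T_{q_{k-1}}S_k,\qquad q_j=p\sigma^{-j-1}\le3p.$$

Fix $j$, and write $W=W_j$ and $q=q_j$. A $q$-correlated copy of $z$ has coordinates $qz_i+\sqrt{1-q^2}\,\epsilon_i$, where, given $z$, the $\epsilon_i$ are independent with mean zero and variance one. Expanding in their products gives $T_q(W^2)=\sum_JH_{j,J}^\top H_{j,J}$, with
$$H_{j,J}(z)=(1-q^2)^{|J|/2}\sum_{A\supset J}q^{|A\setminus J|}\hat W(A)z^{A\setminus J}.$$

Let $\lambda=3\cdot4^{k/D}$. Then $\lambda q^2\le2/k$, so $\sigma^2(1-q^2+\lambda q^2)\le1$. Therefore
$$\sum_{J,A}\lambda^{|A|}|\hat H_{j,J}(A)|^2=\sum_A(1-q^2+\lambda q^2)^{|A|}|\hat W(A)|^2\le\|S_j^{1/2}\|_2^2\le M4^{-j}.$$

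Stack all the $H_{j,J}$ vertically into one matrix $H$. It satisfies $H^\top H\preceq T_pS\preceq I$. Put $H_0=H^{\le D}$ and $H_1=H-H_0$. By $(2,4)$-hypercontractivity,
$$\|H_1\|_4^2\le\sum_{|A|>D}3^{|A|}|\hat H(A)|^2\le2M4^{-k}.$$
Take $U=H_0^\top H_0$. Then $V=H^\top H_1+H_1^\top H-H_1^\top H_1+T_{q_{k-1}}S_k$, and
$$\|V\|_2\le2\|H_1\|_2+\|H_1\|_4^2+\sqrt M4^{-k}\le6M2^{-k}.\qquad∎$$

**Lemma 3.3.** *Let $\mathcal P$ have semidefinite size at most $M$, and let $D\ge1$ be an integer. Suppose a random vector $\beta\in[-1,1]^n$ satisfies*
$$\mathbb EF(\beta)^2\le200\|F\|_2^2\quad\text{for every multilinear $F$ of degree at most }2D.\tag{5}$$
*Let $0<p\le c(nM)^{-4/D}/\sqrt{\log(nM)}$. With probability at least $0.99$, some $b$ satisfies $Q_b\in\mathcal P$ and $|b-p\beta|\le C$.*

*Proof.* By (3), we can restrict all matrices to the range of $S^\circ$ and normalize $S^\circ=I$. Apply Lemma 3.2 to $S/M^2$ with $k=\lceil3\log_2(nM)\rceil$. After rescaling, $T_pS=U+V$ with $\|V\|_2\le6n^{-3}$.

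Apply $F\mapsto(T_pF)^{\le2D}(\beta)$ to $(\bar z,S)$. This map is linear and preserves constants, so it produces an affine combination
$$b'=p\beta+(T_pe)^{\le2D}(\beta),\qquad Y=U(\beta)+V^{\le2D}(\beta).$$
As $\beta\in[-1,1]^n$, the matrix $U(\beta)$ is an average of values of $U$ on the cube. It is therefore positive semidefinite.

With $\epsilon=|V^{\le2D}(\beta)|$, we get $Y+\epsilon I\succeq0$. By $(\ast)$, the vector $b=(b'+\epsilon b^\circ)/(1+\epsilon)$ satisfies $Q_b\in\mathcal P$. Applying (5) entrywise,
$$\mathbb E|b-p\beta|\le\sqrt{200}\,\big(\|e\|_2+2\sqrt n\,\|V\|_2\big)\le C.$$
Markov's inequality finishes the proof. ∎

## 4 Finite-sample lower bound on conservatism

We now choose $\beta$ so that it raises the risk in a given direction. Write $\gamma=\mathcal N(0,1)$, with density $\phi$, distribution function $\Phi$ and quantile $t_\alpha=\Phi^{-1}(1-\alpha)>0$.

Let $\zeta_1,\zeta_2,\dots$ be independent $\mathcal N(0,I_d)$ vectors, and let $v$ be an independent uniform unit vector. For $h>0$, define
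$$\psi(t)=\sin\Big(\frac{t-t_\alpha}h-\frac\pi4\Big),\qquad \beta_{v,i}=\frac{\psi(v^\top\zeta_{2i-1})-\psi(v^\top\zeta_{2i})}2\quad(i\le n).$$

**Lemma 4.1.** *Let $\kappa=(h\sqrt d)^{d-1}$. Each of the following holds with probability at least $0.99$ over $\zeta$, where $\beta_v$ is regarded as random through $v$.*

1. *If $\kappa\le(n+1)^{-4D}$, then $\beta_v$ satisfies (5).*
2. *If $\kappa\le1/(200n(M+1))$, then $\beta_v$ satisfies (4) with $\tau=C\log^2(nM)$.*

*Proof.* Let
$$\mu(v,v')=\mathbb E_\zeta\beta_{v,i}\beta_{v',i}=\tfrac12\operatorname{Cov}\big(\psi(v^\top\zeta_1),\psi(v'^\top\zeta_1)\big),$$
and put $e_\pm=\exp(-|v\pm v'|^2/(2h^2))$. The Gaussian characteristic function bounds the absolute value of the mixed moment by $(e_++e_-)/2$, and the product of the means by $\sqrt{e_+e_-}$. Hence $|\mu|\le(e_++e_-)/2$.

For uniform $v'$, the cap bound $\Pr[|v-v'|\le r]\le r^{d-1}$ now gives
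$$\mathbb E_{v'}|\mu(v,v')|\le(2h^2)^{(d-1)/2}\,\Gamma\big(\tfrac{d+1}2\big)\le\kappa.\tag{6}$$

*Part 1.* Consider the matrix $K_{A,A'}=\mathbb E_v\beta_v^A\beta_v^{A'}$, indexed by sets of at most $2D$ elements. Its diagonal entries are at most one. For $A\ne A'$, independence of the pairs gives
$$\mathbb E_\zeta K_{A,A'}^2\le\mathbb E_{v,v'}|\mu(v,v')|^{|A\triangle A'|}\le\kappa.$$
There are at most $(n+1)^{4D}$ entries, so $\mathbb E\|K\|_{\rm op}\le2$. Markov's inequality gives (5).

*Part 2.* Let $L=200n(M+1)$, draw independent uniform directions $v_1,\dots,v_L$, and put $y_i=(\beta_{v_l,i})_{l\le L}$. Define
$$X=\max_{|T|\le n}\Big\|\sum_{i\le n}y_{i,T}y_{i,T}^\top\Big\|_{\rm op},$$
where the subscript $T$ restricts coordinates.

We use the following estimate of Rudelson and Vershynin [19, Section 3]. For any fixed $y_1,\dots,y_n\in[-1,1]^L$ with $n\le L$, and independent random signs $\epsilon_i$,
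$$\mathbb E_\epsilon\max_{|T|\le n}\Big\|\sum_i\epsilon_iy_{i,T}y_{i,T}^\top\Big\|_{\rm op}\le C\sqrt n\,\log^2L\,\sqrt X.$$

Given the directions, our $y_i$ are independent with second-moment matrix $\Sigma=(\mu(v_l,v_{l'}))$. Given $v_l$, the absolute off-diagonal entries in row $l$ are independent and lie in $[0,1]$. Their sum has mean at most one by (6), so its exponential has mean at most $\exp(2)$. Bounding the operator norm by the largest absolute row sum gives $\mathbb E\|\Sigma\|_{\rm op}\le3+\log L$. Symmetrization yields
$$\mathbb EX\le n(3+\log L)+C\sqrt n\log^2L\,\sqrt{\mathbb EX},$$
so $\mathbb EX\le Cn\log^4L$. For a large enough constant in $\tau$, we thus have $\mathbb E[X\mid\zeta]<n\tau^2/2$ with probability at least $0.99$.

Fix such a $\zeta$, and suppose a matrix $B$ with $|B|=1$ violates (4). The number of $l$ with $|B\beta_{v_l}|>\tau$ is binomial with mean at least $2n$. With probability at least $1/2$, there is a set $T$ of $n$ such indices. Then $X\ge\sum_{l\in T}|B\beta_{v_l}|^2>n\tau^2$, contradicting the bound on $\mathbb E[X\mid\zeta]$. ∎

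Both kinds of calibration will lead to the following family of distributions. Fix a probability vector $w$ of length at least $2n$ and numbers $0\le a_i\le\min(w_{2i-1},w_{2i})$ with
$$\sum_{i\le n}a_i\ge\frac1{20},\qquad\sum_jw_j^2\le\frac{200}n.\tag{7}$$
Put
$$Q_b=\sum_jw_j\delta_{\zeta_j}+\sum_{i\le n}a_ib_i(\delta_{\zeta_{2i-1}}-\delta_{\zeta_{2i}}).\tag{8}$$

Our bounds are expressed through
$$\eta(n,M)=\begin{cases}\dfrac{\exp\big(-C\sqrt{\log n\cdot\log(nM)/d}\,\big)}{d\sqrt{\log(nM)}}&\text{semidefinite size, VaR or CVaR},\\[3mm]\dfrac{(nM)^{-1/(d-1)}}{\sqrt d\,\log^{5/2}(nM)}&\text{SOC size, VaR},\\[3mm]\dfrac{(nM)^{-2/(d-1)}}{d\,\log^{5/2}(nM)}&\text{SOC size, CVaR}.\end{cases}\tag{9}$$

**Proposition 4.2.** *Let $n\ge C$, and let $\mathcal P$ be a set of distributions on the points $\zeta_j$, of size at most $M$. It may depend on $\zeta$ but not on $v$. With probability at least $0.95$, the following implication holds: if $\mathcal P$ contains $Q_z$ for at least half of all $z$, then*
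$$\sup_{Q\in\mathcal P}\varrho^Q(v)\ge\varrho(\gamma)+c\,\eta(n,M)-C/\sqrt n.$$

*Proof.* **Parameters.** In the SOC case, take
$$h=c(nM)^{-1/(d-1)}/\sqrt d,\qquad p=c\log^{-5/2}(nM).$$
In the semidefinite case, take $D=\lceil\sqrt{d\log(nM)/\log n}\,\rceil$ and
$$h=c(n+1)^{-4D/(d-1)}/\sqrt d,\qquad p=c(nM)^{-4/D}/\sqrt{\log(nM)}.$$
In each case, $ph\ge c\eta$ for VaR and $ph^2\ge c\eta$ for CVaR. By Lemmas 3.1, 3.3 and 4.1, outside an event of probability $0.02$, the hypothesis gives $Q_b\in\mathcal P$ with $|b-p\beta_v|\le C$.

**The projected distribution.** For laws on $\mathbb R$ with distribution functions $F,F'$, put $\mathsf d=\sup|F-F'|+\int|F-F'|$. The projections $g_j=v^\top\zeta_j$ are independent standard Gaussians.

Under $Q_{p\beta_v}$, the weight of $g_j$ lies in $[0,2w_j]$ and depends only on its own pair. The expectation of the projected law is the law $\nu$ with density
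$$\big(1+\theta(\psi-\mathbb E_\gamma\psi)\big)\phi,\qquad\theta=p\sum_ia_i\in[p/20,\,p/2].$$

The projected distribution function has variance at most $8|w|^2\min(\Phi(t),1-\Phi(t))$ at $t$. Its expected $L^1$ deviation is therefore at most $C|w|$. The same bound holds for its expected uniform deviation. To see this, symmetrize over the independent pairs and unpaired points, treat first and second members separately, and apply Doob's inequality to the signed weights in increasing order of $g_j$.

The distance $\mathsf d$ between the projections of $Q_b$ and $Q_{p\beta_v}$ is at most
$$|b-p\beta_v|\Big(\sum_ia_i^2(1+|g_{2i-1}-g_{2i}|)^2\Big)^{1/2}.$$
By (7) and Markov's inequality, outside a further event of probability $0.02$, the projection of $Q_b$ is within $C/\sqrt n$ of $\nu$.

CVaR is $\alpha^{-1}$-Lipschitz for $\mathsf d$. VaR is locally Lipschitz at $\nu$, uniformly in the parameters, because the density of $\nu$ lies between $\phi/2$ and $2\phi$. Hence $\varrho^{Q_b}(v)\ge\varrho(\nu)-C/\sqrt n$.

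**The increase in risk.** For $g\sim\gamma$, let $J(t)=\operatorname{Cov}(\psi(g),[g-t]_+)$, so that $-J'(t)=\operatorname{Cov}(\psi(g),\mathbb 1(g>t))$. Integration by parts gives
$$-J'(t_\alpha)=\frac{h\phi(t_\alpha)}{\sqrt2}+O(h^2),\qquad J(t_\alpha)=\frac{h^2\phi(t_\alpha)}{\sqrt2}+O(h^3),\qquad\sup|J'|\le Ch.$$
Thus $\nu((t_\alpha,\infty))\ge\alpha+c\theta h$. Since $\nu$ has bounded density, $\mathrm{VaR}(\nu)\ge t_\alpha+c\theta h$.

At $t=t_\alpha+u$, the convex function $t+\alpha^{-1}\mathbb E[g-t]_+$ exceeds its minimum by at least $c\min(u^2,|u|)$. Since $\theta$ is small,
$$\mathrm{CVaR}(\nu)-\mathrm{CVaR}(\gamma)\ge\min_u\big\{c\min(u^2,|u|)+c\theta h^2-C\theta h|u|\big\}\ge c\theta h^2-C\theta^2h^2\ge c\theta h^2/2.$$
As $\theta\ge p/20$, both claims follow. ∎

We can now prove the main result.

**Theorem 4.3 (Conservatism of calibrated conic ambiguity sets).** *Let $d\ge3$, $N\ge C$ and $\delta<0.45$. Consider a rule satisfying (C) or (B) whose outputs have size at most $M$. Under (B), let $P_0=\mathcal N(0,I_d)$. Under (C), let $(\Xi,P_0)$ be a suitable regular instance, depending on the rule. With probability at least $0.9-2\delta$ over the sample and an independent uniform direction $v$,*
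$$\boxed{\ \sup_{Q\in\mathcal P}\varrho^Q(v)-\varrho^{P_0}(v)\ \ge\ c\,\eta(N,M)-\frac C{\sqrt N}\ }$$
*and $|\varrho^{P_0}(v)-\varrho(\gamma)|\le C/\sqrt N$, where $\eta$ is given by (9).*

*Proof.* **Coverage.** Let $n=N$, and let $\Xi$ consist of $2n$ pairs of independent Gaussian points. Select one point of each pair by an independent fair sign, and let $P_0$ be uniform on the selected points. Generate the sample by drawing $N$ pair indices.

At least $n$ pairs are never drawn. Designate $n$ of them as free, and condition on the drawn indices and all other signs. The points remain independent Gaussians. After relabeling, $P_0=Q_z$ as in (8), where $z$ is the vector of free signs, $a_i=1/(4n)$ and $w_j\le1/(2n)$. Thus (7) holds.

The output $\mathcal P$ does not depend on $z$. By coverage, the fraction of $z$ with $Q_z\notin\mathcal P$ has overall expectation at most $\delta$. It exceeds $1/2$ with probability at most $2\delta$. Proposition 4.2 therefore gives its lower bound with probability at least $0.95-2\delta$.

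Unconditionally, $P_0$ is the empirical distribution of $2N$ Gaussian points. The one-dimensional estimates in the proof of Proposition 4.2 give $|\varrho^{P_0}(v)-\varrho(\gamma)|\le C/\sqrt N$ with probability at least $0.99$. Gaussian tail bounds and the Vapnik–Chervonenkis (VC) inequality give regularity with probability at least $0.99$. Averaging over instances produces the required $(\Xi,P_0)$.

**Bootstrap.** Let the sample be $\zeta_1,\dots,\zeta_N$ and put $n=\lfloor N/2\rfloor$. Let $m_j$ be the multiplicities in a fresh resample. Condition on the unordered pairs $\{m_{2i-1},m_{2i}\}$. By exchangeability, the resampled distribution is $Q_z$ with $z$ uniform and
$$w_{2i-1}=w_{2i}=\frac{m_{2i-1}+m_{2i}}{2N},\qquad a_i=\frac{|m_{2i-1}-m_{2i}|}{2N}.$$
An unpaired point keeps its weight. All these weights are independent of the sample.

We have $\mathbb E|w|^2\le2/N$. A pair of multiplicities equals $\{0,1\}$ with probability $2(1-2/N)^{N-1}$, so $\mathbb E\sum a_i\ge0.06$ for large $N$. Changing one draw changes $\sum a_i$ by at most $1/N$, so its variance is at most $1/N$. Hence (7) holds with probability at least $0.98$.

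As before, $\mathcal P$ contains at least half of the $Q_z$ with probability at least $1-2\delta$. Proposition 4.2 applies, and $\varrho^{P_0}(v)=\varrho(\gamma)$. ∎

By (2), the theorem gives $\hat x\le(1-c\eta)x^\star$ whenever $\eta\ge C/\sqrt N$. The overestimate is therefore a loss in the optimal value.

**Corollary 4.4.** *Fix $d$, $a\in(0,1/2)$ and $\delta\le0.1$. Suppose a rule satisfying (C) has VaR overestimate at most $N^{-a}$ with probability at least $1/2$ on every regular instance. As $N\to\infty$, its size satisfies*
$$M\ge N^{ca^2d-1}\quad\text{(semidefinite)},\qquad M\ge N^{a(d-1)-1-o(1)}\quad\text{(SOC)}.$$
*The same holds under (B) if the accuracy is required only at $P_0=\mathcal N(0,I_d)$. The semidefinite bound also holds for CVaR.*

*Proof.* The accuracy event and the event of Theorem 4.3 intersect, so $\eta(N,M)\le CN^{-a}$. We may assume $M\le N^d$, in which case the denominators in (9) are $N^{o(1)}$. Taking logarithms gives the bounds. ∎

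**Remark.** The constants in Theorem 4.3 do not depend on $d$. With $N=d^8$ samples, the VC inequality estimates all halfspace probabilities to within $O(d^{-3.5})$. Nevertheless, (9) shows that a calibrated set with overestimate $d^{-3}$ needs semidefinite size $d^{\Omega(d)}$.

## 5 Constructions

### 5.1 A nearly optimal linear ambiguity set

Let $\varepsilon=C\sqrt{(d+\log(1/\delta))/N}$ be the VC bound for halfspaces, and assume it is below a small constant. Let $\mathcal U$ be an $h$-net of the unit sphere, with $h<1$ and at most $2d(3/h)^{d-1}$ elements. Let $q_u$ be the empirical $(1-\alpha+\varepsilon)$-quantile of $u^\top\xi$, and put
$$\mathcal P=\{Q\in\Delta(\Xi):Q[u^\top\xi\le q_u]\ge1-\alpha\ \text{ for all }u\in\mathcal U\}.$$

**Proposition 5.1.** *This rule satisfies (C). On regular instances, with probability at least $1-\delta$, its VaR overestimate is at most $C(h\sqrt{d+\log N}+\varepsilon)$ in every direction. For fixed $d,\delta$ and $a<1/2$, accuracy $N^{-a}$ is thus achieved with $4N+N^{a(d-1)+o(1)}$ linear inequalities.*

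*Proof.* With probability at least $1-\delta$, $\hat P_N$ and $P_0$ differ by at most $\varepsilon$ on all halfspaces. Then $P_0\in\mathcal P$. On a regular instance, we also get $q_u\le t_\alpha+C\varepsilon$ and $\mathrm{VaR}^{P_0}(v)\ge t_\alpha-C\varepsilon$. If $|u-v|\le h$, every $Q\in\mathcal P$ has $\mathrm{VaR}^Q(v)\le q_u+h\max_{\xi\in\Xi}|\xi|$. ∎

### 5.2 A semidefinite ambiguity set that improves on every kernel

Squaring a Fourier sum over nearby points gives a Fourier sum over their differences, which lie in a smaller region. We iterate this step, using the bucketing idea of Blum, Kalai and Wasserman [3].

Fix $d\ge16$, and let $\Xi$ consist of at most $4N$ points of norm at most $r$. Set
$$J=\lfloor\log_{16}d\rfloor,\quad B=\lfloor N^{2^{-J}/4}\rfloor,\quad\ell=\lfloor N^{1/(2d)}\rfloor,\quad\sigma=4^{-J}/16,\quad\Lambda=N^{3\sigma},$$
$$s_j=B^{2^j},\qquad n_j=4Ns_j/B,\qquad r_j=r(2/\ell)^j.$$
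Note that $n_{j+1}=n_js_j$.

We build lists $I_0,\dots,I_J$. Each item $a\in I_j$ has a position $\pi_a\in[-r_j,r_j]^d$ and a support consisting of $2^j$ points of $\Xi$. The list $I_0$ is $\Xi$, with singleton supports.

To form $I_{j+1}$, divide $[-r_j,r_j]^d$ into $\ell^d\le\sqrt N$ equal cells. Within each cell, arrange the items into groups of $s_j$, leaving fewer than $s_j$ over. Every ordered pair $(a,a')$ in a group with disjoint supports becomes a new item. Its position is $\pi_a-\pi_{a'}$ and its support is the union.

By induction, $|I_j|\le n_j$, and each point of $\Xi$ belongs to at most $2^js_j/B$ supports in $I_j$.

Let $\mathcal P$ consist of all $Q\in\Delta(\Xi)$ for which there are vectors $y^j\in[-1,1]^{I_j}$ and symmetric matrices $X^g$ satisfying three conditions.

1. $\|N(Q-\hat P_N)-\Lambda y^0\|_{\ell_1}\le N^{1-\sigma}$.
2. For each group $g$ at level $j<J$, we have $X^g\succeq y^j_g(y^j_g)^\top$ and $X^g_{aa}\le1$. Each new item has $y^{j+1}_{(a,a')}=X^g_{aa'}$.
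3. For every monomial $m$ in $d$ variables of degree less than $k=\lceil\log N\rceil$, we have $|\sum_{a\in I_J}y^J_a\,m(\pi_a/r_J)|\le n_J/B$.

**Theorem 5.2.** *For fixed $d\ge16$ and $\delta>0$, and all sufficiently large $N$, this rule has semidefinite size $O_d(N^{5/4})$ and satisfies (C). With $\Xi$ equal to the sample, it satisfies (B). For all $Q,Q'\in\mathcal P$ and unit vectors $v$,*
$$|\mathrm{CVaR}^Q(v)-\mathrm{CVaR}^{Q'}(v)|\le\alpha^{-1}r\,N^{-c\log d/d}.$$

*Proof.* The size bound follows from Schur complements and $n_j\le4N^{5/4}$.

**Calibration.** Let $(m_i)$ be the counts of $N$ draws from any $P\in\Delta(\Xi)$, with means $\lambda_i$. It suffices to satisfy conditions 1–3 with $\pm(m_i-\lambda_i)_i$ in place of $N(Q-\hat P_N)$. The minus sign with $P=P_0$ gives (C), and the plus sign with $P=\hat P_N$ gives (B).

Set $y_i^0=\pm(m_i-\lambda_i)/\Lambda$ when $\lambda_i\le\Lambda$, and $y_i^0=0$ otherwise. The expected error in condition 1 is at most
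$$\sum_{\lambda_i>\Lambda}\sqrt{\lambda_i}\le N^{1-3\sigma/2}.$$
So that condition holds with probability $1-o(1)$.

Set $X^g=y_g^j(y_g^j)^\top$. Then $y_a^j$ is the product of the $y_i^0$ over the support of $a$. It remains to check $|y_i^0|\le1$ and condition 3.

First replace the counts by independent Poisson variables with the same means. The bounds $|y_i^0|\le1$ fail with probability at most $4N\exp(-\Lambda/3)$. The $y_i^0$ are independent and centered, with variance at most one, so products with different supports are uncorrelated. Each sum in condition 3 therefore has variance at most $n_J2^Js_J/B$. By Chebyshev's inequality, condition 3 fails with probability at most
$$k^d2^JB^2/(4N)=O_d(N^{-3/4}\log^dN).$$
The original counts are these Poisson variables conditioned on summing to $N$, an event of probability at least $1/(3\sqrt N)$. The failure probability is thus $o(1)$, uniformly in $\Xi$ and $P$.

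**Accuracy.** Take any feasible solution and a frequency $\omega$ with $\|\omega\|_{\ell_1}r_J\le1$. Put
$$F_j=\frac1{n_j}\Big|\sum_{a\in I_j}y_a^j\exp(\mathrm i\,\omega^\top\pi_a)\Big|.$$
Taylor's formula and condition 3 give $F_J\le3/B+1/k!\le4/B$.

At level $j<J$, leftover items contribute at most $\sqrt Ns_j/n_j\le1/B$. There are at most $n_j/s_j$ groups. By Cauchy–Schwarz and condition 2, the square of their contribution is at most
$$\frac1{n_js_j}\sum_g\sum_{a,a'\in g}X^g_{aa'}\exp\big(\mathrm i\,\omega^\top(\pi_a-\pi_{a'})\big)\le F_{j+1}+\frac{4^j}B.$$
For the last step, $|X^g_{aa'}|\le1$, and each support meets at most $4^js_j/B$ supports, including itself. Hence
$$F_j\le1/B+\sqrt{F_{j+1}+4^j/B},\qquad F_0=O_d(B^{-2^{-J}})=O_d(N^{-4\sigma}).$$
By condition 1, the characteristic functions of $Q$ and $\hat P_N$ differ at $\omega$ by at most $4\Lambda F_0+N^{-\sigma}=O_d(N^{-\sigma})$.

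Let $\varphi$ be $1$-Lipschitz on $[-r,r]$, and extend it by reflection to a $4r$-periodic function. Its $l$th Fourier coefficient is $O(r/|l|)$ for $l\neq0$. Its Fejér mean of order $K$ has uniform error $O(r\log K/K)$. The frequencies $\omega=\pi lv/(2r)$ satisfy our restriction for $|l|\le K$, with $K$ of order $N^{J/(2d)}$. Therefore
$$|\mathbb E_Q\varphi(v^\top\xi)-\mathbb E_{\hat P_N}\varphi(v^\top\xi)|=O_d\big(rN^{-\min\{\sigma,\,J/(2d)\}}\log N\big).$$
Since $\sigma\ge1/(16\sqrt d)$, the exponent is at least a constant multiple of $\log d/d$. Apply the estimate to $\varphi=[\,\cdot-t]_+$ for both $Q$ and $Q'$, and minimize over $t$. ∎

**Remark.** On regular instances, $r=N^{o(1)}$. By Theorem 4.3, an SOC rule needs size $N^{\Omega(\log d)}$ to match this accuracy when $d$ is large. In particular, no calibrated MMD or Wasserstein ball matches it. The separation is asymptotic, and we make no claim about practical sample sizes.

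## 6 Further Related Work

Staib and Jegelka [21] and Zeng and Lam [22] derived generalization bounds from the dimension-free MMD radius. Dellaporta, Barp and Briol [6] recently extended these to contamination and distribution shift. The dimension-free bounds involve the kernel norm of the loss, and [22] obtains logarithmic upper bounds for Gaussian kernels and Sobolev losses. Domingo-Enrich and Mroueh [8] separate certain fixed-kernel metrics from metrics with learned features. These works analyze given discrepancies, whereas Theorem 4.3 ranges over all conic descriptions.

Several approaches obtain good rates by giving up coverage of $P_0$, including those of Lam [12], Blanchet, Kang and Murthy [2], and Gao [10]. So does sample approximation with a reduced risk level [15]. Their calibration depends on the function class, and our theorem does not apply to them. It shows that abandoning coverage is necessary if one small conic set is to be accurate in most directions.

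Lower bounds for general semidefinite relaxations were established by Lee, Raghavendra and Steurer [13] and made exponential in [11, 18]. The closest argument is that of Pelleriti and Pokutta [18], who evaluate a truncated noise kernel on strings with bounded independence. Lemma 3.3 is a primal version of that approach. It needs only the moment bound (5) and feasibility on an arbitrary half of the cube, which is what calibration provides. Brown-Cohen and Raghavendra [4] previously used planted distributions to bound linear formulations for random constraint satisfaction.

The regression in Lemma 3.1 is related to affine decision rules [1], and its norm estimate is a vector-valued level-one inequality. Hiding a perturbation along one Gaussian direction follows Diakonikolas, Kane and Stewart [7], and periodic perturbations appear in [5]. Bucketing with a limited number of samples was studied for noisy parities by Lyubashevsky [14].

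## 7 Conclusion

Calibration, a small conic reformulation for all constraint functions, and dimension-free accuracy cannot be achieved together. Every fixed rate $N^{-a}$ with $a<1/2$ costs size $N^{\Theta(d)}$ for VaR. For linear and SOC descriptions, we determined the exponent up to an additive one.

Two questions remain. The best CVaR exponent at a fixed polynomial semidefinite size lies between order $\log d/d$ and order $1/\sqrt d$, and we have not closed this gap. Our bounds also concern conic descriptions, so they leave open what can be achieved by ambiguity sets accessed through other algorithms.
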